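# Optimal Faces of Random Linear Programs: Dimensions, Degeneracy Degrees, and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $r$ and $q$ be the dimensions of the primal and dual optimal faces of a linear program. Tijssen and Sierksma showed that these are also the degeneracy degrees of the dual and primal optimal faces. This paper studies $r$ and $q$ in two sign-symmetric random models, by means of a counting identity that holds for arbitrary data.

In the first model, the degenerate part of an optimal tableau is a random $m\times n$ matrix with independent symmetric entries and a fixed limiting mean number of nonzeros per row and per column. If $m/n$ tends to a limit other than 1, then $r/n$ and $q/m$ converge to explicit positive constants that do not depend on the law of the nonzero entries. For $m=n$ the same is true up to $2e$ nonzeros per row. Above $2e$, if the nonzero entries have no atoms, $r/n$ has two different limiting values, each with probability $1/2$.

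In the second model all data are independent copies of a symmetric variable with finite support, and we condition on the existence of an optimum. Degeneracy then has a sharp threshold in $m/n$. For $\pm1$ data with $m\ge n$ the threshold is $4.92\ldots$, and for $m=n$ the probability of degeneracy is $((3+2\sqrt2)/8+o(1))^n$.

**Keywords:** Linear Programming, Degeneracy, Optimal Faces, Sparse Matrices, Phase Transitions.

## 1. Introduction

We consider the following pair of LP-models, where $A$ is a real $m\times n$ matrix.

Primal LP-model: $\max\{c^Tx \mid Ax\le b;\ x\ge0\}$
Dual LP-model: $\min\{b^Ty \mid A^Ty\ge c;\ y\ge0\}$.

Tijssen & Sierksma [17] showed that degeneracy and multiplicity of optimal solutions are measured by the same two numbers $r$ and $q$. These can be read from a Balinski-Tucker Tableau [2]. An ordinary optimal tableau reveals much less. If it is both primal and dual degenerate, then at least one of the two models has multiple optima (Nering & Tucker [14]), but it does not show which one, or how large the optimal faces are.

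This paper asks how large $r$ and $q$ typically are. The classical probabilistic models of linear programming assume non-degeneracy [1, 12]. The models of Todd [19] allow a degree of degeneracy that is prescribed in advance. The lack of degenerate instances is also raised in Spielman & Teng [15, Section 6.3]. We treat sparse data and discrete data, always with independent entries and symmetric signs, and we find a discontinuous phase transition in each case. As far as we know, these transitions have not been described before.

Section 2 relates the optimal faces to the sign pattern of a tableau. Section 3 gives the counting identity, which turns questions about inequalities into questions about equations. The theorem on sparse tableaus is stated in Section 4 and proved in Section 5. Section 6 treats dense models with discrete data.

## 2. Optimal faces and sign kernels

The *degeneracy degree* of a face $F$ of the primal feasible region is the number of constraints binding on $F$, plus $\dim F$, minus $n$. The degeneracy degree of a point is that of the smallest face containing it. Suppose that optimal solutions exist, and let $r$ and $q$ be the dimensions of the primal and dual optimal faces. By [17, Theorem 4.2], the primal optimal face has degeneracy degree $q$ and the dual optimal face has degeneracy degree $r$.

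An optimal tableau presents the model in a form with $b\ge0$ and $c\le0$. Its *degenerate block* $B$ is the submatrix of $A$ on the rows with $b_i=0$ and the columns with $c_j=0$. Near the origin, the optimal faces coincide with the cones
$$C=\{x\ge0\mid Bx\le0\},\qquad C^*=\{y\ge0\mid B^Ty\ge0\}.$$
So $r$ and $q$ depend on $B$ only. Whenever we discuss $B$, the letters $m$ and $n$ denote its size.

Let $R$ be the set of columns $j$ with $x_j>0$ for some $x\in C$. Let $Q$ be the set of rows $i$ with $y_i>0$ for some $y\in C^*$. The pair $(Q,R)$ describes the optimal partition. By strict complementarity [7], $Q$ is the set of rows that are binding on all of $C$, and $R$ is the set of columns that are binding on all of $C^*$. Hence
$$r=|R|-\operatorname{rank}B_{QR},\qquad q=|Q|-\operatorname{rank}B_{QR}.\tag{1}$$

A pair $(Q',R')$ is called a *sign kernel* of $B$ if

- $Q'$ is the set of rows without a negative entry in the columns $R'$, and
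- $R'$ is the set of columns without a positive entry in the rows $Q'$.

Note that $B_{Q'R'}=0$ for every sign kernel.

We call $B$ *generic* if each of its submatrices has the largest rank that its zero pattern allows. For a submatrix $H$ of a generic matrix,
$$Hx=0,\quad H^Ty=0,\quad x_jy_i\ne0\quad\Longrightarrow\quad H_{ij}=0.\tag{2}$$
Indeed, $e_i$ is outside the column space and $e_j$ is outside the row space. So changing $H_{ij}$ raises the rank, which is impossible at a nonzero position.

**Theorem 2.1** *The following assertions hold for every matrix $B$.*

1. *There are sign kernels $(Q_-,R_+)$ and $(Q_+,R_-)$ with $Q_-\subseteq Q\subseteq Q_+$ and $R_-\subseteq R\subseteq R_+$. They can be found in time linear in $m+n$ and the number of nonzero entries.*
2. *If $B$ is generic, then $(Q,R)$ is a sign kernel, $r=|R|$, and $q=|Q|$.*

**Proof.**

(1) Let $R^0$ be the set of all columns. Let $Q^t$ be the set of rows without a negative entry in $R^t$, and let $R^{t+1}$ be the set of columns without a positive entry in $Q^t$. The sets $R^t$ decrease and the sets $Q^t$ increase, so they stabilize at a sign kernel $(Q_-,R_+)$.

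Suppose that $R\subseteq R^t$. For $x\in C$ and $i\in Q^t$, all terms of $(Bx)_i$ are nonnegative, so all of them vanish. Hence $Q^t\subseteq Q$ and $R\subseteq R^{t+1}$. The inclusions follow by induction. If we keep for each row the number of its negative entries in $R^t$, then each entry is inspected a bounded number of times. The other kernel is obtained from $-B^T$.

(2) Take a strictly complementary pair $(x,y)$. Then $B_{QR}x_R=0$ and $B_{QR}^Ty_Q=0$, so $B_{QR}=0$ by (2). A row $i\notin Q$ has $(Bx)_i<0$, and therefore a negative entry in $R$. Likewise, a column outside $R$ has a positive entry in $Q$. Now apply (1). □

## 3. Signings and submatrices

A *signing* of $(A,b,c)$ is one of the $2^{m+n}$ models $(SAT,Sb,Tc)$, where $S$ and $T$ are diagonal matrices with diagonal entries $\pm1$. Up to a change of variables, a signing reverses some of the $m+n$ inequalities.

Let $I$ be a set of rows and $J$ a set of columns. The pair $(I,J)$ is called *consistent* if both systems
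$$A_{IJ}x_J=b_I,\qquad A_{IJ}^Ty_I=c_J\tag{3}$$
have a solution. It is called *regular* if $A_{IJ}$ is square and nonsingular, and all primal and dual basic variables of this basis, slacks included, are nonzero. The empty matrix counts as nonsingular.

**Theorem 3.1** *For arbitrary real data $(A,b,c)$ the following assertions hold.*

1. *There is a bijection between the signings that have optimal solutions and the consistent pairs. Under this bijection, the least-norm primal and dual optimal solutions equal, up to the signs $T$ and $S$, the least-norm solutions of (3), extended by zeros.*
2. *The number of signings with optimal solutions and $r=q=0$ equals the number of regular pairs.*

**Proof.**

(1) Put
$$z=\begin{pmatrix}x\\y\end{pmatrix},\quad M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\quad g=\begin{pmatrix}-c\\b\end{pmatrix},\quad w=Mz+g.$$
Let $\Sigma=\operatorname{diag}(T,S)$. Then $\Sigma z$ is an optimal pair of the signed model if and only if
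$$\Sigma z\ge0,\qquad \Sigma w\ge0,\qquad z_kw_k=0\ \text{ for all }k.\tag{4}$$
With $K=J\cup I$, the systems (3) read
$$z_k=0\ \ (k\notin K),\qquad w_k=0\ \ (k\in K).\tag{5}$$

Replace $w$ by $Mz+\varepsilon z+g$ with $\varepsilon>0$. Since $M$ is skew-symmetric, the new matrix is positive definite. So (4) has a unique solution $z^\Sigma$ (see [6, Section 3.1]), and (5) has a unique solution $z^K$.

For $g$ outside finitely many hyperplanes, every $z^K$ satisfies $z_k+w_k\neq0$ for all $k$. Then $z^K$ has support $K$ and solves (4) for exactly one $\Sigma$. Conversely, $z^\Sigma=z^K$ when $K$ is the support of $z^\Sigma$. So there is a bijection $\Sigma\leftrightarrow K$ with $z^\Sigma=z^K$.

The vector $z^K$ is linear in $g$, condition (4) is closed, and there are only finitely many bijections. By passing to a limit, such a bijection exists for every $g$. Moreover, one bijection serves for a whole sequence $\varepsilon\to0$.

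Let $(z,w)$ solve (4) for some $\varepsilon>0$, and let $(z^*,w^*)$ solve (4) for $\varepsilon=0$. Then
$$\varepsilon(z-z^*)^Tz=(z-z^*)^T(w-w^*)\le0,$$
so $\|z\|\le\|z^*\|$. The same holds for (5). In both cases, every accumulation point as $\varepsilon\to0$ solves the problem with $\varepsilon=0$, whose solution set is convex. Hence the sequence converges to the least-norm solution if a solution exists, and it is unbounded otherwise. This proves (1).

(2) Let (4) have a unique solution $z$, with support $K$. By strict complementarity, $w_k\ne0$ for $k\notin K$. The matrix $M_{KK}$ is nonsingular, since otherwise $z$ could be moved along its kernel. So $K$ is regular.

Conversely, the solution of (5) for a regular $K$ satisfies (4) for exactly one $\Sigma$. Any other optimal pair of that signing is complementary to it, so it also solves (5) and is equal to it. The two constructions are inverse to each other. □

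As an example, take $A=b=(1,1)^T$ and $c=1$. There are four consistent pairs: the empty pair, and the three pairs with $J=\{1\}$ and $I\neq\emptyset$. Only the empty pair is regular. Accordingly, four of the eight signings have an optimum, and three of these four are degenerate.

Now let $I$ and $J$ be independent, uniformly random sets of rows and columns of $B$. We call $H=B_{IJ}$ the *half matrix*. Let $D\subseteq J$ be the union of the supports of the vectors in $\ker H$. Let $D^*\subseteq I$ be the corresponding set for $\ker H^T$.

**Corollary 1.** *Let the law of $B$ be invariant under sign changes of rows and columns, and let $j\neq k$. Then $\Pr(j\in R)=\Pr(j\in D\mid j\in J)$, and*
$$\Pr(j,k\in R)\ \ge\ \Pr(\text{some }x\in\ker H\text{ has }x_j=x_k=1\mid j,k\in J).$$
*The same holds for rows, with $Q$ and $D^*$.*

**Proof.** Delete column $j$, take its negative as the right-hand side, and put $c=0$. This model has an optimum if and only if $j\in R$. A pair is consistent if and only if $j\in D$ once $j$ is added to $J$. Apply Theorem 3.1(1) and average over $B$. For the inequality, do the same with the sum of the columns $j$ and $k$. □

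For non-degenerate data, the count in Theorem 3.1 is classical; see Adler & Berenguer [1] and May & Smith [12]. For $c=0$ it follows from the theory of lopsided sets in Lawrence [11]. The bijection for $\varepsilon>0$ is the one underlying Stickney & Watson [16], and the passage to $\varepsilon=0$ is standard regularization [6].

## 4. Dimensions and degeneracy degrees of sparse tableaus

Let the entries of the degenerate block $B$ be independent. Each entry is zero with probability $1-p$. Otherwise it is drawn from a fixed symmetric law $\mu$ with $\mu(\{0\})=0$. The rest of the optimal tableau is arbitrary. Let $n\to\infty$, with
$$np/2\to\alpha,\qquad mp/2\to\beta,\qquad 0<\alpha,\beta<\infty.$$
So a row has about $2\alpha$ nonzero entries on average, and a column about $2\beta$. Consider the equations
$$u=e^{-\beta v},\qquad v=e^{-\alpha u}.\tag{6}$$
Let $(u_+,v_-)$ be the solution with the largest $u$, and $(u_-,v_+)$ the solution with the smallest $u$. They may coincide. Below, $o(\cdot)$ for random quantities is meant in probability.

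**Theorem 4.1** *In this model the following assertions hold.*

1. *If $\alpha>\beta$, then $(r/n,q/m)\to(u_+,v_-)$ in probability, and $(Q,R)$ differs from $(Q_-,R_+)$ in $o(n)$ indices.*
2. *If $\alpha<\beta$, then $(r/n,q/m)\to(u_-,v_+)$ in probability, and $(Q,R)$ differs from $(Q_+,R_-)$ in $o(n)$ indices.*
3. *If $\alpha=\beta\le e$, then (6) has one solution, and the conclusions of 1 and 2 both hold.*
4. *If $m=n$, $\alpha>e$, and $\mu$ has no atoms, then $u_-<u_+$. The pair $(r/n,q/n)$ converges in distribution to a pair that equals $(u_+,u_-)$ or $(u_-,u_+)$, each with probability $1/2$.*

In all four cases both optimal faces have dimension and degeneracy degree of order $n$, even when the nonzero entries are continuous. In cases 1 to 3, all but $o(n)$ indices of the optimal partition can be found from the signs alone, in linear time and without pivoting.

The following table illustrates the theorem for $m=n$ and atomless $\mu$.

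| nonzeros per row | limit of $(r/n,\ q/n)$ |
|---|---|
| 2 | (0.567, 0.567) |
| 4 | (0.426, 0.426) |
| $2e$ | (0.368, 0.368) |
| 6 | (0.665, 0.136) or (0.136, 0.665) |
| 8 | (0.894, 0.028) or (0.028, 0.894) |

**Corollary 2.** *In each case of Theorem 4.1, with probability tending to 1, the matrix game with payoff matrix $B$ has value zero, and its sets of optimal strategies have dimensions $r-1$ and $q-1$.*

**Proof.** Both $C$ and $C^*$ contain nonzero vectors. So the value is zero, and the optimal strategies are the normalized vectors of these cones. □

In [17, Section 4] an example is constructed in which a small change of the data alters the optimal faces drastically. The next corollary shows that sensitivity of this kind also arises at random. It is proved at the end of Section 5.

**Corollary 3.** *Let $\mu$ have no atoms, and let $p=2\alpha/n$ with $\alpha>e$. There is a $\delta>0$ with the following property, for every $\varepsilon\in(0,1)$. If rows are added to $B$ one at a time, from $m=(1-\varepsilon)n$ to $m=(1+\varepsilon)n$, then with probability tending to 1 a single row lowers $r$ by at least $\delta n$.*

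The closest earlier results concern equations rather than inequalities. Equations (6) govern maximum matchings in sparse random graphs (Karp & Sipser [10], Bordenave et al. [3]) and games on random trees (Holroyd & Martin [8]). The rank of sparse random matrices is determined in Coja-Oghlan et al. [5]. In Coja-Oghlan et al. [4] it is proved that the kernel of a sparse square matrix over the field with two elements has two limiting states, once the mean degree exceeds $e$.

Lemmas 5.3 and 5.4 below use the pinning and cavity ideas of [4, 5]. Lemma 5.5 is a form of the Maxwell construction of Méasson et al. [13]. We give full proofs, since we need real entries with a general law.

## 5. Proof of Theorem 4.1

The substitution $X=\alpha u$, $Y=\beta v$ turns (6) into
$$X=\alpha e^{-Y},\qquad Y=\beta e^{-X}.\tag{7}$$
The extreme solutions are $(X_+,Y_-)$ and $(X_-,Y_+)$. Let $W_+$ and $W_-$ be the respective values of $W=X+Y+XY$. The solutions correspond to the roots of $a(X)=\alpha$, where $a(X)=X\exp(\beta e^{-X})$.

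**Lemma 5.1** *System (7) has at most three solutions. If it has more than one, then the following assertions hold.*

1. *The function $a$ increases on $(0,X_-]$. If $X^\circ$ is the largest root below $X_+$, then $a\ge\alpha$ on $[X_-,X^\circ]$.*
2. *If $\alpha>\beta$, then $W_+>W_-$.*

*For $\alpha=\beta\le e$ there is one solution. For $\alpha=\beta>e$ there are three, and the middle one has $W<W_+$.*

**Proof.** We have $(\ln a)'=(1-\beta Xe^{-X})/X$. So $a$ is strictly increasing if $\beta\le e$. Otherwise it increases up to a point below 1, decreases up to a point above 1, and then increases again. This gives the bound of three solutions and assertion 1. If there is more than one solution, it also gives $X_-<1$ and, by symmetry, $Y_+>1$.

Define
$$V(t)=t+t\ln(\alpha/t)+\beta e^{-t},\qquad V^*(t)=t+t\ln(\beta/t)+\alpha e^{-t}.$$
At each solution of (7), $V(X)=V^*(Y)=W$. Also $V'=\ln(\alpha/a)$. Hence a middle solution has a smaller $W$ than both extreme ones, and $\max V=\max V^*=\max(W_-,W_+)$.

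Suppose that $\alpha>\beta$ and $W_-\ge W_+$. Then $X_-$ maximizes $V$ and $Y_+$ maximizes $V^*$, so
$$(V-V^*)(X_-)\ \ge\ 0\ \ge\ (V-V^*)(Y_+).$$
But $(V-V^*)(t)=t\ln(\alpha/\beta)-(\alpha-\beta)e^{-t}$ is strictly increasing, and $X_-<1<Y_+$. This contradiction proves assertion 2.

For $\alpha=\beta>e$, the solution with $X=Y$ has $X>1$, so that $(\ln a)'(X)=(1-X^2)/X<0$. It is therefore the middle one of three. □

**Lemma 5.2** *With probability at least $1-(m+1)(n+1)e^{-2\varepsilon^2\min(m,n)}$, every sign kernel $(Q',R')$ satisfies*
$$\Big|\tfrac{|Q'|}{m}-(1-\tfrac p2)^{|R'|}\Big|\le\varepsilon,\qquad \Big|\tfrac{|R'|}{n}-(1-\tfrac p2)^{|Q'|}\Big|\le\varepsilon.$$
*In particular, for all sign kernels, $(|R'|/n,|Q'|/m)$ is within $o(1)$ of a solution of (6).*

**Proof.** Fix the sizes $k=|Q'|$ and $l=|R'|$, and put $s=(1-p/2)^l$ and $t=(1-p/2)^k$. A given pair is a sign kernel with probability
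$$(1-p)^{kl}(1-s)^{m-k}(1-t)^{n-l}.$$
Since $(1-p)^{kl}\le s^kt^l$, the expected number of sign kernels of these sizes is at most
$$\binom mk s^k(1-s)^{m-k}\cdot\binom nl t^l(1-t)^{n-l}.$$
This is a product of two binomial probabilities. Apply Hoeffding's inequality and sum over $k$ and $l$. □

We now study the half matrix $H$. Put $N=\dim\ker H$. In the rest of this section, $X=p|D|$ and $Y=p|D^*|$ are random variables. They are bounded, and so is $pN$.

**Lemma 5.3** *Fix a positive integer $t$.*

1. *Removing $t$ specified rows from $I$, or $t$ specified columns from $J$, changes $D$ and $D^*$ in $O(\sqrt n)$ elements in expectation.*
2. *Let $L$ be a specified set of $t$ columns. With probability $1-O(n^{-1/2})$, the coordinates $x_j$ with $j\in L\cap D$ are linearly independent functions on $\ker H$.*

**Proof.**

(1) Removing rows enlarges $D$ and shrinks $D^*$. Removing columns does the opposite. So it suffices to compare expected cardinalities. Given $I$ and $J$, these depend only on $|I|$ and $|J|$. The laws $\mathrm{Bin}(m,\frac12)$ and $\mathrm{Bin}(m-t,\frac12)$ have total variation distance $O(m^{-1/2})$, and the same holds for $n$.

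(2) If the coordinates are dependent, then some $j\in L\cap D$ leaves $D$ when the columns $L\setminus\{j\}$ are removed. By (1) and the symmetry among the other columns, this has probability $O(\sqrt n)/(n-t+1)$ for each $j$. □

**Lemma 5.4** *The pair $(X,Y)$ is within $o(1)$ of a solution of (7). If $\mu$ has no atoms, then also $pN=X+Y+XY-\beta+o(1)$.*

**Proof.** Let a prime refer to the half matrix with row 1 removed from $I$. The support of row 1 of $B$ is independent of $H'$ and has bounded expected size. By Lemma 5.3(2), with probability $1-o(1)$ the coordinates that lie both in this support and in $D'$ are independent on $\ker H'$. On that event, $1\in D^*$ if and only if $1\in I$ and row 1 has no nonzero entry in $D'$. Given $H'$, the latter has probability $\frac12(1-p)^{|D'|}$.

Put $Z=Y-\beta e^{-X}$. The symmetry among rows and Lemma 5.3(1) give
$$\mathbb EZ^2=\mathbb E\big[(mp\,1_{1\in D^*}-\beta e^{-X})Z\big]=\mathbb E\big[(mp\,1_{1\in D^*}-\beta e^{-X'})Z'\big]+o(1).$$
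Conditioning on $H'$ shows that the last expectation tends to zero. Interchanging rows and columns gives $X-\alpha e^{-Y}=o(1)$. The first assertion follows by compactness.

Now let $\mu$ have no atoms. Each minor is a multilinear polynomial in the nonzero entries, so $B$ is generic almost surely. Let $\Gamma\subseteq I$ be the set of rows with a nonzero entry in $D$. The matrix $H_{\Gamma D}$ has the same nullity as $H$, a kernel vector of full support, and no zero row. By (2) its rows are independent. Hence
$$N=|D|-|\Gamma|.$$
In particular, removing a row changes $|\Gamma|$ by $O(\sqrt n)$ in expectation.

On the event above, $1\in\Gamma$ if and only if $1\in I$ and row 1 has at least two nonzero entries in $D'$. Indeed, a single such entry forces its coordinate to zero, whereas one equation cannot force two independent coordinates to zero. The same second moment computation now gives
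$$p|\Gamma|=\beta\big(1-e^{-X}(1+X)\big)+o(1).$$
Substituting this in $pN=X-p|\Gamma|$ completes the proof. □

**Lemma 5.5** *If $\alpha>\beta$, then $X\to X_+$ in probability. If $\alpha=\beta>e$ and $\mu$ has no atoms, then $X$ is within $o(1)$ of the set $\{X_-,X_+\}$.*

**Proof.** By Lemma 5.4 we may assume that (7) has more than one solution. Let $\mathcal A$ be any event determined by $X$.

Let $D_l$ be the set $D$ for the half matrix restricted to the first $l$ columns of $B$. Column $l$ raises the nullity if and only if $l\in D_l$. The event $\mathcal A$ is invariant under permutations of the columns. Therefore
$$\mathbb E[1_{\mathcal A}\,pN]=\sum_{l=1}^n\frac1l\,\mathbb E[1_{\mathcal A}\,p|D_l|].\tag{8}$$
Write this sum as an integral over $\tau\in(0,1)$, with $l=\lceil\tau n\rceil$. The integrand is bounded. By Lemma 5.4, $p|D_l|$ is within $o(1)$ of a root of $a=\tau\alpha$.

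Let $x(\tau)$ be the smallest such root. By Lemma 5.1(1) we may substitute $\tau=a(x)/\alpha$, which gives
$$\int_0^1\frac{x(\tau)}{\tau}\,d\tau=\int_0^{X_-}(1-\beta xe^{-x})\,dx=W_--\beta.\tag{9}$$
Hence $\mathbb E[1_{\mathcal A}\,pN]\ge(W_--\beta)\Pr(\mathcal A)-o(1)$.

The same argument applied to $H^T$ gives the lower bound $(W_+-\alpha)\Pr(\mathcal A)-o(1)$ for $p\dim\ker H^T$. Since $N=\dim\ker H^T+|J|-|I|$, we obtain
$$\mathbb E[1_{\mathcal A}\,pN]\ge(W_+-\beta)\Pr(\mathcal A)-o(1).\tag{10}$$

Let $\alpha>\beta$, and take $\mathcal A=\{X<(X^\circ+X_+)/2\}$. On $\mathcal A$ we have $p|D_l|\le X\le X^\circ+o(1)$. For fixed $\tau<1$, Lemma 5.1(1) shows that $x(\tau)$ is the only root of $a=\tau\alpha$ in $(0,X^\circ]$. So $p|D_l|=x(\tau)+o(1)$ on $\mathcal A$. Now (8) and (9) give
$$\mathbb E[1_{\mathcal A}\,pN]=(W_--\beta)\Pr(\mathcal A)+o(1).$$
Since $W_-<W_+$, comparison with (10) shows that $\Pr(\mathcal A)\to0$.

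Finally, let $\alpha=\beta>e$ and let $\mu$ have no atoms. Let $\mathcal A$ be the event that $X$ lies in a small fixed neighborhood of the middle root. On $\mathcal A$, Lemma 5.4 gives $pN=W-\beta+o(1)$, where $W<W_+$ is the value at the middle solution. Again (10) shows that $\Pr(\mathcal A)\to0$. □

**Proof of Theorem 4.1.** Put $U=|R|/n$ and $\tilde u=2|D|/n=X/\alpha+o(1)$. Corollary 1 and Lemma 5.3(2) give
$$\mathbb EU=\mathbb E\tilde u,\qquad \mathbb EU^2\ge\mathbb E\tilde u^2-o(1).\tag{11}$$
The corresponding relations hold for $|Q|/m$.

(1) By Lemmas 5.4 and 5.5 and (11), $\mathbb EU\to u_+$ and $\mathbb E|Q|/m\to v_-$. By Theorem 2.1(1) and Lemma 5.2,
$$U\le|R_+|/n\le u_++o(1),\qquad |Q|/m\ge|Q_-|/m\ge v_--o(1).$$
These bounds match the expectations. So $U\to u_+$ and $|Q|/m\to v_-$ in probability, and both $R_+\setminus R$ and $Q\setminus Q_-$ have $o(n)$ elements. Since $B_{Q_-R_+}=0$, the rank of $B_{QR}$ is at most $|Q\setminus Q_-|$. Now apply (1).

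(2) Apply assertion 1 to $-B^T$.

(3) The solution of (6) is unique by Lemma 5.1. So the two kernels of Theorem 2.1(1) differ in $o(n)$ indices by Lemma 5.2. The rank of $B_{QR}$ is bounded as before.

(4) By Theorem 2.1(2), $(Q,R)$ is a sign kernel, $r=|R|$ and $q=|Q|$. So $(r/n,q/n)$ is within $o(1)$ of one of the three solutions of (6). By (11) and Lemma 5.5,
$$\mathbb E[(U-u_-)(u_+-U)]\le\mathbb E[(\tilde u-u_-)(u_+-\tilde u)]+o(1)=o(1).$$
This excludes the middle solution. The map $B\mapsto-B^T$ preserves the law of $B$ and interchanges $r$ and $q$. So the two remaining solutions are equally likely in the limit. □

**Proof of Corollary 3.** Let $3\delta$ be the smallest gap between the three values of $u$ that solve (6) for $\beta=\alpha$. We may assume that $\varepsilon$ is small. By Theorem 2.1(2), Lemma 5.2 and a union bound, $r/n$ is within $\delta$ of one of these three values for all $m$ in the given range.

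The extreme solutions $u_\pm$ decrease with $\beta$. So, by Theorem 4.1(1) and (2), $r/n$ starts near the largest value and ends near the smallest. Some step passes from one of the three neighborhoods to a lower one, and lowers $r$ by at least $\delta n$. □

## 6. Dense models with discrete data

Let $\xi$ be a symmetric random variable with finite support, not identically zero. Put
$$\rho=\max\Big\{\Pr(\xi=0),\ \sum_t\Pr(\xi=t)^2\Big\}<1.$$
Let $s_k$ be the probability that a $k\times k$ matrix of independent copies of $\xi$ is singular. We use the following theorem:
$$s_k=(\rho+o(1))^k.\tag{14}$$
It was proved by Tikhomirov [18] for $\xi=\pm1$, and by Jain, Sah & Sawhney [9] in general.

Let all entries of $A$, $b$ and $c$ be independent copies of $\xi$, and let $m/n\to\gamma<\infty$. By duality we may assume that $\gamma\ge1$. Define
$$E_0(\gamma)=(1+\gamma)\ln(1+\gamma)-\gamma\ln\gamma,\qquad G(\gamma)=E_0(\gamma)-\gamma\ln(1+\rho)-\ln2.$$
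The function $G$ is concave, is positive at 1, and tends to $-\infty$. Let $\gamma_\rho$ be its unique root in $(1,\infty)$.

**Theorem 6.1** *Conditional on the existence of optimal solutions, the following assertions hold.*

1. *If $\gamma<\gamma_\rho$, then $\Pr(r+q>0)$ is exponentially small in $n$. For $\gamma=1$ it equals $\big((1+\sqrt\rho)/2\big)^{2n+o(n)}$.*
2. *If $\gamma>\gamma_\rho$, then $\Pr(r=q=0)$ is exponentially small. Moreover, $\theta_0=\gamma\rho/(1+\rho)-\frac12$ is positive. For each $\theta<\theta_0$, the least-norm primal optimal solution has degeneracy degree at least $\theta n$ with probability tending to 1.*

**Proof.** The law of the data is invariant under signings. Let $\pi(k,l)$ be the probability that a given pair $(I,J)$ with $|I|=k$ and $|J|=l$ is consistent but not regular. By Theorem 3.1,
$$\Pr(\text{an optimum exists and }r+q>0)=2^{-m-n}\sum_{k,l}\binom mk\binom nl\pi(k,l).\tag{15}$$

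We first bound $\pi$ from above. If $k>l$, consistency makes the columns of $(A_{IJ},b_I)$ dependent. Padding with independent columns shows that $\pi(k,l)\le s_k$. Likewise, $\pi(k,l)\le s_l$ if $l>k$.

If $k=l$, then by Cramer's rule the pair is regular unless one of $m+n+1$ determinants vanishes. These have order $k$ or $k+1$, and their entries are independent copies of $\xi$. So, by (14), uniformly in $k$ and $l$,
$$\pi(k,l)\le e^{o(n)}\rho^{\max(k,l)}.$$
The same argument shows that a square pair of linear size is regular with probability tending to 1. Since $\sum_k\binom mk\binom nk=\binom{m+n}n$, Theorem 3.1(2) gives
$$\Pr(\text{an optimum exists and }r=q=0)=2^{-m-n}e^{(E_0+o(1))n}.\tag{16}$$

For a lower bound, let $k>l\ge1$. One of the two events "$b_I=0$" and "$b_I$ equals the first column of $A_{IJ}$" has probability $\rho^k$. Conditional on it, the entries of $A_{IJ}$ are independent, and all their atoms are at most some constant $\eta<1$.

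A subspace of dimension $j$ is parametrized by $j$ coordinates, so a column lies in it with probability at most $\eta^{k-j}$. Hence $A_{IJ}$ has full column rank with conditional probability at least $\prod_{t\ge1}(1-\eta^t)>0$. In that case the pair is consistent. So $\pi(k,l)$ is at least a constant times $\rho^k$.

Let $h$ be the binary entropy function, in natural logarithms. For $0\le\kappa\le\gamma$ and $0\le\lambda\le1$, put
$$f(\kappa,\lambda)=\gamma h(\kappa/\gamma)+h(\lambda)+\max(\kappa,\lambda)\ln\rho.$$
On each side of the diagonal, $f$ is given by a strictly concave formula. The formula for $\kappa\le\lambda$ has its unconstrained maximum at $(\gamma/2,\rho/(1+\rho))$, which lies on the other side. So the maximum $E_1$ of $f$ is attained with $\kappa\ge\lambda$. By the two bounds on $\pi$, the probability (15) equals $2^{-m-n}e^{(E_1+o(1))n}$.

The formula for $\kappa\ge\lambda$ has its unconstrained maximum at
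$$(\kappa^*,\lambda^*)=\big(\gamma\rho/(1+\rho),\ \tfrac12\big),$$
with value $\gamma\ln(1+\rho)+\ln2$.

(1) If $\gamma<\gamma_\rho$, this value is less than $E_0$, so $E_1<E_0$. For $\gamma=1$ we have $\kappa^*<\lambda^*$, so the maximum of $f$ is on the diagonal. There
$$E_1=\max_\kappa\,\big(2h(\kappa)+\kappa\ln\rho\big)=2\ln(1+\sqrt\rho),$$
while $E_0=2\ln2$. Comparing with (16) proves the assertion.

(2) At $\gamma_1=(1+\rho)/(2\rho)$ the point $(\kappa^*,\lambda^*)$ lies on the diagonal. Its value is then at most $E_0+\frac12\ln\rho$, so $G(\gamma_1)>0$ and $\gamma_1<\gamma_\rho$. Hence, for $\gamma>\gamma_\rho$, we have $\theta_0=\kappa^*-\lambda^*>0$. This point is the unique maximizer of $f$, and $E_1>E_0$. The first claim follows from (16).

It also follows that the consistent pairs with $|I|-|J|<\theta n$ make up an exponentially small part of the expected number of consistent pairs. Under the bijection of Theorem 3.1(1), the least-norm primal optimal solution has at least $|I|+n-|J|$ binding constraints. So its degeneracy degree is at least $|I|-|J|$. □

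For $\xi=\pm1$ we have $\rho=\frac12$. Then $\gamma_\rho=4.92\ldots$, and the rate for $m=n$ is
$$\big((1+\sqrt\rho)/2\big)^2=(3+2\sqrt2)/8=0.728\ldots.$$

## 7. Conclusions

Under random signs, the existence of an optimum and its non-degeneracy are governed exactly by the linear algebra of a random half of the data. For sparse random optimal tableaus, this determines the asymptotic dimensions and degeneracy degrees of both optimal faces. The limits depend on the density and the shape of the degenerate block, and not on the law of its nonzero entries. For dense discrete data, degeneracy of a solvable model is exponentially rare below an explicit value of $m/n$ and almost certain above it.

Two boundary cases are not settled here. They are the case $\alpha=\beta>e$ when $\mu$ has atoms or $m\neq n$, and the case $\gamma=\gamma_\rho$. The sparse model randomizes the optimal tableau itself, rather than an original constraint matrix. Our proofs also use the symmetry of the signs throughout, so they do not apply to packing or covering models with nonnegative data.

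## References

[1] I. Adler and S.E. Berenguer (1981), "Random Linear Programs", Technical Report, Operations Research Center, Univ. of California, Berkeley.

[2] M.L. Balinski and A.W. Tucker (1969), "Duality Theory of Linear Programs: A Constructive Approach with Applications", *SIAM Review* **11**, pp. 347–377.

[3] C. Bordenave, M. Lelarge and J. Salez (2013), "Matchings on Infinite Graphs", *Probab. Theory Related Fields* **157**, pp. 183–208.

[4] A. Coja-Oghlan, O. Cooley, M. Kang, J. Lee and J.B. Ravelomanana (2023), "The Sparse Parity Matrix", *Advances in Combinatorics*.

[5] A. Coja-Oghlan, A.A. Ergür, P. Gao, S. Hetterich and M. Rolvien (2023), "The Rank of Sparse Random Matrices", *Random Structures & Algorithms* **62**, pp. 68–130.

[6] R.W. Cottle, J.-S. Pang and R.E. Stone (1992), *The Linear Complementarity Problem*, Academic Press, Boston.

[7] A.J. Goldman and A.W. Tucker (1956), "Theory of Linear Programming", in: H.W. Kuhn and A.W. Tucker (eds), *Linear Inequalities and Related Systems*, Princeton Univ. Press, pp. 53–97.

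[8] A.E. Holroyd and J.B. Martin (2021), "Galton-Watson Games", *Random Structures & Algorithms* **59**, pp. 495–521.

[9] V. Jain, A. Sah and M. Sawhney (2021), "Singularity of Discrete Random Matrices", *Geom. Funct. Anal.* **31**, pp. 1160–1218.

[10] R.M. Karp and M. Sipser (1981), "Maximum Matchings in Sparse Random Graphs", *Proc. 22nd FOCS*, pp. 364–375.

[11] J. Lawrence (1983), "Lopsided Sets and Orthant-Intersection by Convex Sets", *Pacific J. Math.* **104**, pp. 155–173.

[12] J.H. May and R.L. Smith (1982), "Random Polytopes: Their Definition, Generation and Aggregate Properties", *Math. Programming* **24**, pp. 39–54.

[13] C. Méasson, A. Montanari and R. Urbanke (2008), "Maxwell Construction: The Hidden Bridge between Iterative and Maximum a Posteriori Decoding", *IEEE Trans. Inform. Theory* **54**, pp. 5277–5307.

[14] E.D. Nering and A.W. Tucker (1993), *Linear Programs and Related Problems*, Academic Press, San Diego.

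[15] D.A. Spielman and S.-H. Teng (2004), "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time", *J. ACM* **51**, pp. 385–463.

[16] A. Stickney and L. Watson (1978), "Digraph Models of Bard-Type Algorithms for the Linear Complementarity Problem", *Math. Oper. Res.* **3**, pp. 322–333.

[17] G.A. Tijssen and G. Sierksma (1998), "Balinski-Tucker Simplex Tableaus: Dimensions, Degeneracy Degrees, and Interior Points of Optimal Faces", *Math. Programming* **81**, pp. 349–372. Theorem and section numbers refer to the SOM report version, Univ. of Groningen.

[18] K. Tikhomirov (2020), "Singularity of Random Bernoulli Matrices", *Ann. of Math.* **191**, pp. 593–634.

[19] M.J. Todd (1991), "Probabilistic Models for Linear Programming", *Math. Oper. Res.* **16**, pp. 671–693.
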